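# COVE: Offline Federated Reinforcement Learning Is Easier with Mixed-Quality Clients than with Pooled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In offline Federated Reinforcement Learning (FRL), a spread of data quality across clients is regarded as a handicap, and learning from the pooled episodes as the ideal. We show that, statistically, the order is the reverse. Let each client hold $n$ episodes from its own unknown policy in an MDP with $X$ state-action pairs, and let the goal be the mean return of the best $g$ clients. If the episodes are pooled without client labels, the minimax regret is of order $\sqrt{X/(gn)}$. With the labels and any $n\ge2$, our algorithm COVE attains

$$\sqrt{\frac{\kappa}{gn}}+\frac1n\Big(\frac Xg\Big)^{2/3}+\frac X{gn},$$

where $\kappa\le X$ measures the $\chi^2$-heterogeneity of the clients. This rate is minimax optimal whenever $g\ge\kappa$. All rates hold up to logarithms and one factor of the horizon. COVE uses two rounds of additive statistics, needs no knowledge of $g$ or $\kappa$, and does not have to identify any good client. For general state spaces, we reduce the same task to contrastive learning and behavior cloning, with no critic or model.

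## I. Introduction

Vehicles, robots and personal devices log decisions made under very different policies. Offline FRL aims to turn such logs into one good policy without further interaction [1]–[3]. Often there are many clients, each has few episodes, and nobody knows which clients are competent.

Qiao et al. [1] isolated this *mixed-quality* setting. They observed that existing methods lose about 40% of their return when a fixed dataset is divided among clients by quality instead of evenly. Their method, FOVA, counters the loss with a vote among policies. This leaves a basic question open: **how much data does a federation need to perform as well as its best members, and what does the division by quality really cost?**

There are two standard approaches. One pools the episodes and applies pessimistic offline RL, whose cost for accuracy $\varepsilon$ scales as $X/\varepsilon^2$. The other finds the good clients and imitates them. Imitation costs only $X/\varepsilon$, but recognizing a good client takes about $1/\varepsilon^2$ episodes *from that client*.

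Both approaches miss a source of information. Suppose that half of the clients follow a good policy and half follow a bad one. Two episodes of one client show that two decisions belong to the same policy. Enough such links reveal both policies, and the rewards then only have to say which of the two is better. Dividing the data evenly destroys the links.

We show that this effect needs no clusters, low rank or separation. Our algorithm, COVE (**C**o-**O**ccurrence and **V**ot**E**), uses pairs of episodes to build a thin ellipsoid that contains the visitation distribution of the good clients, and then plans inside it. Our contributions are as follows.

- **A faster rate.** Two episodes per client reduce the size-dependent cost from $X/\varepsilon^2$ to $X/\varepsilon^{3/2}$. With $1/\varepsilon$ episodes per client it becomes $X/\varepsilon$, the cost of imitation (Theorem 1).
- **Matching lower bounds.** All three terms of the rate are necessary, including the exponent $2/3$. Neither standard approach can attain the rate (Theorem 2 and Table I).
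- **General state spaces.** A learned "same client" kernel can replace the critic, so no value realizability or Bellman completeness is needed (Theorem 3).

**Table I.** Episodes $gn$ needed from the best $g$ clients, for fixed horizon and up to logarithms.

| Learner | Requirement |
|---|---|
| Best learner without client labels, or with $n=1$ | $X/\varepsilon^2$ |
| Reweight the clients, then clone them perfectly | fails unless $n\gtrsim1/\varepsilon^2$ |
| COVE with $n\ge2$ (optimal for $g\ge\kappa$) | $\kappa/\varepsilon^2+X/(\varepsilon^{3/2}\sqrt n)+X/\varepsilon$ |

Section II reviews earlier work and Section III fixes the model. Sections IV and V present the method and its guarantees. Sections VI and VII give limitations and conclusions. The proofs are in the appendices.

## II. Related Work

**Offline RL.** Under single-policy coverage, the tabular minimax rate is the square root of the ratio of model size to sample size [4], [5]. Imitation of an expert has a rate linear in that ratio [6]. Rashidinejad et al. [4] interpolate between the two, but their fast regime requires nearly all the data to be expert data. Filtering and reweighting by return are common for mixed datasets, and the analysis of Hong et al. [7] assumes deterministic transitions. For *evaluating* a fixed policy from several loggers, Kallus et al. [8] prove that logger identity does not improve the efficiency bound. We find that for *learning* it changes the minimax rate.

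**Offline FRL.** Woo et al. [2] show that collaborative coverage suffices to approach the sample complexity of pooled data. FEDORA [3] and FOVA [1] favor better policies through estimated values. The analysis in [1] bounds the improvement over behavior policies but does not determine a sample complexity.

**Learning from many small sources.** Estimating a subspace from pairs of samples with a common source is an established technique for mixtures of distributions [9], regressions [10] and MDPs [11]. In particular, Kausik et al. [11] use products of two visitation estimates. We borrow this idea. Those works recover a bounded number of components, whereas our clients may all differ and need not be recoverable. Work on heterogeneous demonstrators [12], [13] also uses source labels, under a model of how expertise corrupts an optimal policy. We assume no such model.

Our planner draws on the sample splitting of [5] and on the double robustness of the visitation Lagrangian [14]. The loss in Section IV-D is the spectral contrastive loss of [15].

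## III. Preliminaries

### A. Episodic Reinforcement Learning

An MDP has disjoint layers of states $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, followed by a terminal state of value zero. Layer $h$ has a set $\mathcal X_h$ of $X_h$ state-action pairs. We put $X=\sum_hX_h$ and $X_0=X_{H+1}=0$.

Playing $x=(s,a)$ yields an *outcome*: a reward in $\{0,1\}$ with mean $r(x)$, and a next state with law $P(\cdot|x)$. Rewards in $[0,1]$ can be rounded at random. We normalize so that $V^\pi(s)\le1$ for all $\pi$ and $s$. Policies may be randomized and history-dependent. We write $d^\pi(x)$ for the probability of visiting $x$, so the return is $J(\pi)=\langle d^\pi,r\rangle$.

### B. Offline FRL with Mixed-Quality Data

Client $k\in[K]$ has $n$ episodes from an unknown policy $\pi_{\beta_k}$ with visitation vector $d_k$. All $N=Kn$ episodes are independent. Let

$$\mu=\frac1K\sum_kd_k,\qquad \nu=N\mu,\qquad L=\log(2NX).$$

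Our benchmark $J_g$ is the mean of the $g$ largest returns $J(\pi_{\beta_k})$.

**Definition 1 (Level of heterogeneity).** With $0/0=0$, let

$$\kappa(x)=\frac{\sum_kd_k(x)^2}{\sum_kd_k(x)},\qquad \kappa=\sum_x\kappa(x)=H+\frac1K\sum_{k,h}\chi^2(d_{k,h}\,\|\,\mu_h).$$

Always $H\le\kappa\le\sum_x\max_kd_k(x)\le X$. Hence $\kappa\le jH$, whatever the size of the MDP, if there are at most $j$ distinct behavior policies or if $d_k\le j\mu$ for all $k$.

**Definition 2.** A policy $\pi$ is *$g$-supported* if, for each layer $h$, there are real numbers $\lambda_1,\dots,\lambda_K$ such that

$$d^\pi=\sum_k\lambda_kd_k\ \text{ on }\mathcal X_h,\qquad \max_k|\lambda_k|\le\frac1g,\qquad \sum_k\lambda_k^2\le\frac1g .$$

Following a uniformly random one of the best $g$ clients is $g$-supported and has return $J_g$. The weights may be negative and may change with the layer, so a $g$-supported policy can also be strictly better than every client.

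### C. System Model

The clients communicate with a server in two rounds, and the server uses only sums of their messages. Our lower bounds place no limit on communication.

The symbols $c$ and $C$ denote universal constants, and $\lesssim$ hides one. The constants $C_1,\dots,C_5$ in the algorithm are universal and are chosen sufficiently large, in this order. Unmarked norms are Euclidean or operator norms. For nonnegative vectors $p,q$, let $\mathrm{He}(p,q)=\|\sqrt p-\sqrt q\|$ and $\|f\|_p^2=\langle p,f^2\rangle$.

## IV. Proposed Method

### A. Local Counting

The data are split into three parts. If $n\ge6$, each client gives $\lfloor n/3\rfloor$ episodes to each part. If $n<6$, each client gives its first $\min(n,2)$ episodes to one part, chosen uniformly and independently. Let $N_i(x)$ count the visits to $x$ in part $i$.

The server *retains* $x$ if $N_1(x)\ge C_1L$. For retained $x$, let $b(x)$ be the largest power of two not exceeding $N_1(x)/12$. A *block* is a maximal set of retained pairs with the same layer and the same $b$. There are at most $2HL$ blocks.

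From part 3, the server receives the total count of each outcome of each pair. It arranges the outcomes of each $x$ in a uniformly random *list*. The first $b(x)$ entries define empirical estimates $\hat r(x)$ and $\hat P(\cdot|x)$.

### B. Local Co-occurrence Statistics

COVE performs one *run* for each pair $(M,m)$ of powers of two with $M\le N$ and $m\le\min\{n,\max(2,n/3)\}$. Here $M$ is a guess of $gn$. Each run builds a matrix $G\succeq0$ indexed by the retained pairs. For $m=1$, it takes $G=400H\,\mathrm{diag}(b)/M$.

For $m\ge2$, each client cuts its part-2 episodes into *bundles* of size $m$ and discards any remainder. Fix a block $B$ with value $b$, and set

$$\gamma=\frac{mX}{M},\qquad \ell=4+\gamma b,\qquad \eta=C_2L\big(1+\sqrt{b/\ell}\big).$$

In bundle $j$, let $y_i\in\mathbb R^B$ indicate the pair of $B$ visited by episode $i$, with $y_i=0$ if there is none. With $v=\sum_iy_i$, define

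$$W_j=\sum_{i\ne i'}\frac{y_iy_{i'}^\top}{\ell+\|v-y_i-y_{i'}\|^2},\qquad W=\sum_jW_j. \tag{1}$$

The denominator stops clients who visit $B$ often from drowning out the others. It omits episodes $i$ and $i'$, so $\mathbb EW_j$ has rank at most one. Now put

$$G_B=\begin{cases}|B|\,(400b/M)^2\,I,& b\le\gamma^{-2/3},\\[2pt] \dfrac{C_3\ell}{mM}\,(W+\eta I),& b>\gamma^{-2/3},\end{cases}\qquad G=2HL\bigoplus_BG_B. \tag{2}$$

A matrix $G_B$ that is not positive semidefinite is replaced by zero. The *width* $\sigma$ of the run is defined by $\sigma^2=\sum_xG_{xx}/b(x)$.

### C. Server Planning and Vote

For a vector $u\ge0$ on pairs, let $u_h$ be its restriction to layer $h$, and let $\bar u(s)=\sum_au(s,a)$. By convention, $u_0\hat P=u_0P$ is the point mass at $s_1$. Let $\mathcal U$ consist of the vectors supported on retained pairs such that

$$0\le u\le\frac{400b}M,\qquad \|u_{h+1}\|_1\le1,\qquad \mathrm{He}(u_h\hat P,\bar u_{h+1})\le\zeta_h\qquad(0\le h<H), \tag{3}$$

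where $\zeta_h=C_4\sqrt{L(X_h+X_{h+1})/M}$. This set is convex because $\mathrm{He}^2$ is jointly convex. Its slack lets it contain visitation vectors of the true MDP, restricted to the retained pairs.

For $u\in\mathcal U$ and $\bar u(s)>0$, define

$$\pi_u(a|s)=\frac{u(s,a)}{\bar u(s)},\qquad V_u(s)=\min\Big\{1,\sum_a\pi_u(a|s)\,(\hat r+\hat PV_u)(s,a)\Big\}.$$

At other states, $\pi_u$ plays a fixed action and $V_u=0$.

The run performs $T=NH$ steps of projected gradient ascent on $\Xi=\{\xi:\|\xi\|\le1,\ G^{1/2}\xi\in\mathcal U\}$, from any starting point. At step $t$ it sets $u_t=G^{1/2}\xi_t$ and $V_t=V_{u_t}$. It then *queries* each retained $x=(s,a)$ independently with probability $b(x)/T$. A query reads the next entry $(\tilde r,s')$ of the list of $x$ that the run has not yet used, starting after the first $b(x)$ entries. The update is

$$\hat\delta_t(x)=\frac{T\,\mathbf 1\{x\text{ queried}\}}{b(x)}\big(\tilde r+V_t(s')-V_t(s)\big),\qquad \xi_{t+1}=\mathrm{Proj}_\Xi\Big(\xi_t+\frac{G^{1/2}\hat\delta_t}{T\sigma}\Big), \tag{4}$$

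with no move if $\sigma=0$. The run's *candidate* draws $t\in[T]$ uniformly at the start of an episode and follows $\pi_{u_t}$. Its *score* is $\hat J-\epsilon_M$, where

$$\hat J=\frac1T\sum_t\big(V_t(s_1)+\langle u_t,\hat\delta_t\rangle\big),\qquad \epsilon_M=C_5\Big(\sqrt{\frac{HL}M}+\frac{HLX}M\Big).$$

A run abstains if $\Xi$ is empty or a list is exhausted.

> **Algorithm 1: COVE**
> 1. Clients send their part-1 visit counts and part-3 outcome counts.
> 2. The server broadcasts the blocks.
> 3. Clients send the sums of their matrices (1), for all runs and blocks.
> 4. For each run, the server builds $G$ and iterates (4).
> 5. Output the candidate $\hat\pi$ with the highest score, or any policy if all runs abstain.

### D. A Critic-Free Variant for General State Spaces

Here the state and action spaces may be infinite. Let $\bar\mu=\mu/H$, let $\pi_\mu$ be its conditional law of the action given the state, and let $\rho_k=\mathrm dd_k/\mathrm d\mu$. Choose a client uniformly, take two of its episodes, and draw one pair uniformly from each. The result has density

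$$\mathsf k(x,x')=\frac1K\sum_k\rho_k(x)\rho_k(x')$$

with respect to $\bar\mu\times\bar\mu$. For a finite-dimensional feature map $\phi$, put $\hat{\mathsf k}(x,x')=\langle\phi(x),\phi(x')\rangle$. The contrastive loss $\mathbb E_{\bar\mu\times\bar\mu}\hat{\mathsf k}^2-2\,\mathbb E_{\text{same client}}\hat{\mathsf k}$ equals $\|\hat{\mathsf k}-\mathsf k\|^2_{L^2}$ up to an additive constant.

Suppose that $\phi$ has been trained, and that a policy $\tilde\pi$ has been cloned from the pooled data. Using $N'$ further independent samples from $\bar\mu$ with their rewards, maximize the empirical version of the concave objective

$$F(w)=H\,\mathbb E_{\bar\mu}[wr-w_-]-|\mathbb E_{\bar\mu}w-1|\quad\text{over}\quad w=\langle\theta,\phi\rangle,\ \ \|\theta\|\le\sqrt{K/g}. \tag{5}$$

Here $w_\pm=\max(\pm w,0)$. For the maximizer $\hat w$, output $\pi_{\hat w}(a|s)\propto\hat w_+(s,a)\tilde\pi(a|s)$, using $\tilde\pi$ where the normalizer vanishes.

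## V. Performance Guarantees

**Theorem 1 (Upper bound).** *For every MDP and all behavior policies, the output of COVE satisfies the following.*

*(a) If $n\ge2$, then for every $g\in[K]$ and every $g$-supported $\pi$,*

$$J(\pi)-\mathbb EJ(\hat\pi)\lesssim L\left(\sqrt{\frac{H\kappa}{gn}}+\frac{\sqrt H}{n}\Big(\frac Xg\Big)^{2/3}+\frac{HX}{gn}\right).$$

*In particular, this bounds $J_g-\mathbb EJ(\hat\pi)$.*

*(b) For every $n\ge1$ and every $\pi$ with $d^\pi\le C^\star\mu$, we have $J(\pi)-\mathbb EJ(\hat\pi)\lesssim\sqrt{HLXC^\star/N}$.*

**Theorem 2 (Lower bounds).** *Let $H\ge2$, $K\ge2g$, $4H\le\kappa\le X$ and $X\ge C(H+\log(2gn))$. For an algorithm, let $\mathfrak R$ be the supremum of $J_g-\mathbb EJ(\hat\pi)$ over instances with horizon $H$, at most $X$ pairs and heterogeneity at most $\kappa$.*

*(a) Every algorithm, even one that sees all episodes and labels, has*

$$\mathfrak R\ge c\min\left\{1,\ \sqrt{\frac{\min(\kappa,g)}{gn\log X}}+\frac1n\Big(\frac Xg\Big)^{2/3}+\frac X{gn}\right\}.$$

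*(b) If $n=1$, or if the algorithm sees the episodes in uniformly random order without labels, then $\mathfrak R\ge c\min\{1,\sqrt{X/(gn)}\}$.*

*(c) If the algorithm chooses probability weights on the clients and is credited with the corresponding mixture of their true policies, then $\mathfrak R\ge c/\sqrt{n\log(2K)}$.*

**Remark 1.** For $g\ge\kappa$, Theorems 1(a) and 2(a) match up to a factor $H$ and logarithms. The other $K-g$ clients enter only through $\kappa$ and $L$, however low their returns are. Theorem 1(b) shows that COVE also keeps a guarantee against every covered policy.

**Remark 2.** Theorem 2(b) applies to every algorithm based on pooled trajectories. It also applies after the episodes are dealt to the clients at random, which produces a uniform-quality federation. The bound is attained up to $\sqrt{HL}$: treat each episode as a client and apply Theorem 1(b) with $C^\star=K/g$. The degradation observed in [1] is therefore not a statistical necessity.

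**Theorem 3 (General state spaces).** *In Section IV-D, suppose that $\|\phi(x)\|\le\Phi$ for all $x$. Let $\varepsilon_1=\|\hat{\mathsf k}-\mathsf k\|_{L^2(\bar\mu\times\bar\mu)}$ and $\varepsilon_2=\mathbb E_{s\sim\bar\mu}\mathrm{TV}(\tilde\pi(\cdot|s),\pi_\mu(\cdot|s))$. Then*

$$J_g-\mathbb EJ(\pi_{\hat w})\lesssim H\sqrt{K/g}\,\Big(\sqrt{\varepsilon_1}+\Phi\varepsilon_2+\Phi/\sqrt{N'}\Big).$$

## VI. Limitations and Future Work

The exact dependence on $H$ remains open, and we do not claim tightness for $g<\kappa$. When $\kappa$ is comparable to $X$, Theorem 1(a) gives no gain over pooling. Theorem 2(a) shows that this is unavoidable when $g\ge\kappa$.

The co-occurrence matrices can have order $X^2$ entries, and we prove no privacy guarantee. Theorem 3 is a reduction, so its strength depends on how well its two supervised problems can be solved. We have not run experiments.

## VII. Conclusion

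We determined, up to a factor of the horizon and logarithms, how much data a large mixed-quality federation needs to match its best clients. Knowing which episodes share a client improves the minimax rate, already with two episodes per client.

## Appendix A: Theoretical Analysis

We first show that $G$ covers the comparator and has small width. We then show that model errors enter only at second order, and finally analyze the gradient steps and the vote. "With high probability" (w.h.p.) means with failure probability $O(N^{-1}L^{-2})$. This permits a union bound over the $O(L^2)$ runs.

The counts $N_1(x)$ and $N_3(x)$ are sums of independent variables in $[0,2]$, with a common mean $\bar N(x)\in[\nu(x)/8,\nu(x)/3]$. By Bernstein's inequality, w.h.p. both are within $\bar N(x)/4+CL$ of this mean, for every $x$. For large $C_1$, this gives

$$b(x)\le\nu(x)\le400b(x)\ \text{ for retained }x,\qquad \nu(x)\lesssim L\ \text{ for all other }x, \tag{6}$$

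and also $N_3(x)\ge4b(x)$ for retained $x$. The event (6) depends only on part 1.

For a comparator $\pi$, let $u^*$ be $d^\pi$ restricted to the retained pairs. If $d^\pi\le\nu/M$, then (6) gives

$$u^*\le400b/M,\qquad \|d_h^\pi-u_h^*\|_1\lesssim LX_h/M. \tag{7}$$

### A. Covering the Good Clients

**Lemma 1.** *Fix a run with $m\ge2$. Condition on the split and on part 1, and assume (6). Then w.h.p. every block satisfies $\Gamma:=\mathbb EW\preceq2W+\eta I$.*

*Proof.* Fix a block $B$. Let $p_j\in\mathbb R^B$ be the visitation vector of the owner of bundle $j$, restricted to $B$. Within the bundle, write

$$\tau^2=\ell+\|v\|^2,\qquad \tau_{ii'}^2=\ell+\|v-y_i-y_{i'}\|^2 .$$

The variables $y_i$, $y_{i'}$ and $\tau_{ii'}$ are independent, and $\tau_{ii'}\le\tau$. With Jensen's inequality, this gives

$$\mathbb EW_j=m(m-1)\,\omega_j\,p_jp_j^\top,\qquad \frac1{\ell+\mathbb E\|v\|^2}\le\mathbb E\tau^{-2}\le\omega_j:=\mathbb E\tau_{12}^{-2}\le\frac1\ell. \tag{8}$$

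Since $\tau-\tau_{ii'}\le2$ and $\tau_{ii'}\ge2$, we have $\tau\le2\tau_{ii'}$ and $0\le\tau_{ii'}^{-2}-\tau^{-2}\le16\tau^{-3}$. Thus $0\le W_j\le4\tau^{-2}vv^\top$ entrywise, so $\|W_j\|\le4$. Moreover,

$$W_j=\tau^{-2}\big(vv^\top-\mathrm{diag}(v)\big)+E_j,\qquad 0\le E_j\le16\tau^{-3}vv^\top\ \text{ entrywise}.$$

Fix $f\in\mathbb R^B$. The entries of $v$ are nonnegative integers, so $\|v\|_1\le\|v\|^2\le\tau^2$. Hence $\langle v,|f|\rangle\le\tau\|f\|_v$ and $\|\mathrm{diag}(v)f\|\le\tau\|f\|_v$. It follows that

$$\|W_jf\|\le\tau^{-1}|\langle v,f\rangle|+17\tau^{-1}\|f\|_v .$$

The variable $\langle v,f\rangle$ has mean $m\langle p_j,f\rangle$ and variance at most $m\langle p_j,f^2\rangle$. Splitting it into its mean and its fluctuation, and using (8), we obtain

$$\mathbb E\|W_jf\|^2\lesssim\omega_jm^2\langle p_j,f\rangle^2+\frac m\ell\langle p_j,f^2\rangle .$$

Each client has at most $n/m$ bundles, so $m\sum_jp_j\le\nu\le400b$ on $B$. Therefore $\sum_j\mathbb EW_j^2\preceq C\big(\Gamma+(b/\ell)I\big)$.

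We use the following case of the matrix Bernstein inequality [16, Theorem 1.4]. If $Z_j$ are independent centered symmetric $D\times D$ matrices with $\|Z_j\|\le a$ and $\|\sum_j\mathbb EZ_j^2\|\le a$, then

$$\Pr\Big[\lambda_{\max}\Big(\sum_jZ_j\Big)\ge\tfrac12\Big]\le De^{-1/(10a)}.$$

Take $\Lambda=\Gamma+\eta I$ and $Z_j=\Lambda^{-1/2}(\mathbb EW_j-W_j)\Lambda^{-1/2}$. Since $\Lambda^{-1}\preceq I/\eta$, the hypotheses hold with

$$a=\frac C\eta\Big(1+\frac b{\ell\eta}\Big)\le\frac{2C}{C_2L}.$$

So w.h.p. $\Gamma-W\preceq\Lambda/2$ for all blocks, which is the claim. ∎

**Lemma 2.** *Let $\pi$ be $g$-supported. Consider a run with $M\le gn$ and $2\le m\le2X/\kappa$, and put $z=X/M$. Then w.h.p. $u^*u^{*\top}\preceq G$. Moreover,*

$$\mathbb E\big[\sigma^2\,\mathbf 1\{(6)\text{ holds}\}\big]\lesssim HL\,\frac\kappa M+HL^2\big(z^{4/3}m^{-2/3}+z^2\big).$$

*Proof.* Definition 2 gives $d^\pi\le\nu/M$, $|\lambda_k|\le n/M$ and $\sum_k\lambda_k^2\le n/M$. We first move the weights from clients to bundles.

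If $n\ge6$, each client has $\lfloor n/(3m)\rfloor\ge n/(6m)$ bundles, and we divide $\lambda_k$ equally among them. If $n<6$, a client has one bundle with probability $1/3$, and we give that bundle weight $3\lambda_k$. In both cases the bundle weights satisfy

$$|\lambda_j'|\lesssim m/M,\qquad \sum_j\lambda_j'^2\lesssim m/M .$$

Let $d'$ be the resulting combination of the owners' visitation vectors. For $n\ge6$, we have $d'=d^\pi$. For $n<6$, we have $\mathbb Ed'=d^\pi$, and Hoeffding's inequality over the split gives w.h.p.

$$|d'(x)-d^\pi(x)|^2\lesssim L\sum_k\lambda_k^2d_k(x)^2\lesssim L\nu(x)/M^2\quad\text{for all }x. \tag{9}$$

Now condition on the split and on part 1, and assume (6). Fix a block $B$ and let $\kappa_B=\sum_{x\in B}\kappa(x)$.

*Case $b\le\gamma^{-2/3}$.* By (7), $u_B^*u_B^{*\top}\preceq G_B$. Also,

$$\frac{\mathrm{tr}\,G_B}b\lesssim\frac{|B|^2b}{M^2}\le\frac{|B|}{mM}\,\gamma b\le\frac{|B|}{mM}\,\gamma^{1/3}.$$

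*Case $b>\gamma^{-2/3}$.* We have $m\sum_jp_j(x)^2\le\nu(x)\kappa(x)$. Writing $v_j$ for the count vector of bundle $j$, and using $m\kappa\le2X$, we get

$$\sum_j\mathbb E\|v_j\|^2\le\sum_j\big(m\|p_j\|_1+m^2\|p_j\|^2\big)\lesssim b\,(|B|+m\kappa_B)\lesssim bX .$$

By Cauchy–Schwarz and (8), $d_B'd_B'^\top\preceq R^2\Gamma$, where

$$R^2=\sum_j\frac{\lambda_j'^2}{m(m-1)\omega_j}\lesssim\frac\ell{mM}+\frac{bX}{M^2}\le\frac{2\ell}{mM}.$$

By (9), $\|d_B'-u_B^*\|^2\lesssim LbX/M^2\le\eta\ell/(mM)$. Lemma 1 now gives

$$u_B^*u_B^{*\top}\preceq2d_B'd_B'^\top+2\|d_B'-u_B^*\|^2I\preceq\frac{C_3\ell}{mM}(W+\eta I)=G_B .$$

For the trace, note that $\mathrm{tr}\,W\ge0$ always, and that (8) gives $\mathbb E\,\mathrm{tr}\,W\lesssim mb\kappa_B/\ell$. In the present case $\ell/b\le4\gamma^{2/3}+\gamma$, so

$$\frac{\ell\eta}b=C_2L\Big(\frac\ell b+\sqrt{\frac\ell b}\Big)\lesssim L(\gamma^{1/3}+\gamma).$$

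Thus, in both cases,

$$\frac{\mathbb E\,\mathrm{tr}\,G_B}b\lesssim\frac{\kappa_B}M+\frac{L|B|}{mM}(\gamma^{1/3}+\gamma).$$

Summing over blocks, multiplying by $2HL$ and substituting $\gamma=mz$ proves the bound on $\sigma^2$. Finally, there are at most $2HL$ blocks, so for every $f$,

$$\langle u^*,f\rangle^2\le2HL\sum_B\langle u_B^*,f_B\rangle^2\le f^\top Gf.\qquad∎$$

### B. Bounding the Return

For the analysis, extend every list by independent outcomes of its pair. *The extended lists are independent i.i.d. sequences, and they are independent of the split and of parts 1 and 2.*

To see this, condition on the split, on parts 1 and 2, on the part-3 episodes up to their actions in layer $h$, and on the lists of earlier layers. The layer-$h$ outcomes are then independent with their true laws. Shuffling and extending preserves this, so the claim follows by induction on $h$.

A run makes $\mathrm{Bin}(T,b(x)/T)$ queries to $x$, and $b(x)\ge C_1L/24$. So w.h.p. it makes at most $3b(x)$ queries to each $x$. Since $N_3(x)\ge4b(x)$ w.h.p., the extension changes the output with probability $O(1/N)$. From now on we use the extended lists, and we condition on the split and on parts 1 and 2.

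Define the Lagrangian

$$\mathcal L(u,V)=V(s_1)+\sum_{x=(s,a)}u(x)\big(r(x)+PV(x)-V(s)\big).$$

Flow conservation and the Bellman equation give, respectively,

$$\mathcal L(d^\pi,V)=J(\pi)\ \text{ for all }V,\qquad \mathcal L(u,V^{\pi_u})=J(\pi_u)\ \text{ for all }u\ge0. \tag{10}$$

**Lemma 3.** *Fix a run. W.h.p. over $(\hat r,\hat P)$, the following hold.*

*(i) For all $u\in\mathcal U$, $\ |\mathcal L(u,V_u)-J(\pi_u)|\lesssim HLX/M$.*

*(ii) If (7) holds, then $u^*\in\mathcal U$.*

*Proof.* We first claim that w.h.p., for all $h$, all $u$ in the box $0\le u\le400b/M$ and all $[0,1]$-valued $V$,

$$\|\hat r-r+(\hat P-P)V\|_{u_h}\le\zeta_h/2,\qquad \mathrm{He}(u_h\hat P,u_hP)\le\zeta_h/2. \tag{11}$$

For fixed $V$, the variables $Y_x=\sqrt{b(x)}\,(\hat r-r+(\hat P-P)V)(x)$ are independent and 1-sub-Gaussian, so $\mathbb Ee^{Y_x^2/4}\le\sqrt2$. The sum $\sum_{x\in\mathcal X_h}Y_x^2$ is convex in $V$, so it suffices to consider the at most $2^{X_{h+1}}$ Boolean functions $V$. Markov's inequality and a union bound give $\sum_xY_x^2\lesssim X_h+X_{h+1}+L$ for all $V$. This implies the first inequality in (11).

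The function $\mathrm{He}^2(u_h\hat P,u_hP)$ is convex in $u_h$, so it suffices to consider the at most $2^{X_h}$ vertices of the box. At a vertex, $u_h\hat P=400Z/M$, where $Z$ is the count vector of at most $N$ independent next states. Let $q=\mathbb EZ$. For every $f$, we have $\mathbb Ee^{\langle f,Z\rangle}\le\exp\langle q,e^f-1\rangle$.

Given a possible value $Z'$ of $Z$, choose $e^f=\sqrt{Z'/q}$, taking limits at zero coordinates. The inequality $\log t\ge1-1/t$ then gives

$$\Pr[Z=Z']\le\exp\big(\langle q,e^f-1\rangle-\langle f,Z'\rangle\big)\le\exp\big(-\mathrm{He}^2(Z',q)\big).$$

There are at most $(N+1)^{X_{h+1}}$ possible values. So w.h.p. $\mathrm{He}^2(Z,q)\lesssim L(X_h+X_{h+1})$ at all vertices. This proves (11).

(i) Let $e=V_u-V^{\pi_u}$, so $|e|\le1$. By (3) and (11), $\mathrm{He}(u_hP,\bar u_{h+1})\le\frac32\zeta_h$. Clipping at 1 cannot increase the distance to $V^{\pi_u}$. Jensen's inequality and the triangle inequality therefore give

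$$\|e\|_{\bar u_h}\le\tfrac12\zeta_h+\|e\|_{u_hP},\qquad \|e\|_{u_hP}\le\tfrac32\zeta_h+\|e\|_{\bar u_{h+1}}.$$

Since $e$ vanishes at the terminal state, all these norms are at most $2\zeta$, where $\zeta=\sum_{h=0}^H\zeta_h$. Cauchy–Schwarz gives $|\langle p-q,e\rangle|\le\mathrm{He}(p,q)(\|e\|_p+\|e\|_q)$ for all $p,q\ge0$. By (10),

$$|\mathcal L(u,V_u)-J(\pi_u)|=\Big|\sum_{h=0}^{H-1}\langle u_hP-\bar u_{h+1},e\rangle\Big|\le6\zeta^2\lesssim\frac{HLX}M .$$

(ii) The vector $d^\pi$ conserves flow, and $\mathrm{He}^2(p,q)\le\|p-q\|_1$. Hence (7) gives $\mathrm{He}(u_h^*P,\bar u_{h+1}^*)\le\zeta_h/2$. Together with (11), this verifies (3). ∎

### C. Policy Improvement on the Server

**Lemma 4.** *Fix a run with $\Xi\ne\emptyset$, and condition also on a model $(\hat r,\hat P)$ for which the conclusions of Lemma 3 hold. Let $\pi'$ be the run's candidate.*

*(i) W.h.p., $|\hat J-J(\pi')|\le\epsilon_M$.*

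*(ii) If (7) holds and $u^*u^{*\top}\preceq G$, then $J(\pi)-\mathbb EJ(\pi')\le6\sigma+CHLX/M$.*

*Proof.* Given the past, the coordinates of $\hat\delta_t$ are independent. Their means are $\delta_t(x)=r(x)+PV_t(x)-V_t(s)\in[-1,2]$, and their variances are at most $4T/b(x)$.

(i) The difference $\hat J-\frac1T\sum_t\mathcal L(u_t,V_t)$ is a martingale sum indexed by $(t,x)$. By (3), its increments are $O(1/M)$ and its total conditional variance is $O(H/M)$. By Freedman's inequality [17], it is $O(\sqrt{HL/M}+L/M)$ w.h.p. Now apply Lemma 3(i).

(ii) We have $\sum_xb(x)\le T$, so $\delta_t^\top G\delta_t\le4(\sum_x\sqrt{G_{xx}})^2\le4T\sigma^2$. Adding the variances gives $\mathbb E\|G^{1/2}\hat\delta_t\|^2\le8T\sigma^2$.

The hypothesis $u^*u^{*\top}\preceq G$ means that $u^*=G^{1/2}\xi^*$ for some $\|\xi^*\|\le1$. By Lemma 3(ii), $\xi^*\in\Xi$. Expanding $\|\xi_{t+1}-\xi^*\|^2$ and telescoping, as in [18], we get

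$$\sum_t\langle u^*-u_t,\hat\delta_t\rangle\le2T\sigma+\frac1{2T\sigma}\sum_t\|G^{1/2}\hat\delta_t\|^2 .$$

Taking expectations yields

$$\frac1T\sum_t\mathbb E\big[\mathcal L(u^*,V_t)-\mathcal L(u_t,V_t)\big]\le6\sigma,$$

which also holds trivially when $\sigma=0$. By (7) and (10), $\mathcal L(u^*,V_t)\ge J(\pi)-CLX/M$. Lemma 3(i) finishes the proof. ∎

*Proof of Theorem 1.* With probability $1-O(1/N)$, Lemma 4(i) holds for every run that does not abstain. The vote then guarantees $J(\hat\pi)\ge J(\pi')-2\epsilon_M$ for each such run.

Consider a run for which $d^\pi\le\nu/M$ and, w.h.p., $u^*u^{*\top}\preceq G$. By Lemma 3(ii), w.h.p. it does not abstain. Regret is at most 1 on all failure events, and $1/N\le\epsilon_M$. Hence Lemma 4(ii) gives

$$J(\pi)-\mathbb EJ(\hat\pi)\lesssim\mathbb E\big[\sigma\,\mathbf 1\{(6)\text{ holds}\}\big]+\epsilon_M. \tag{12}$$

(a) Take $M\in(gn/2,gn]$, and let $m$ be the largest available bundle size with $m\le2X/\kappa$. Then $m\ge2$ and $m\ge\min(n/6,X/\kappa)$. With $z=X/M$,

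$$z^{2/3}m^{-1/3}\lesssim z^{2/3}n^{-1/3}+z^{1/3}\Big(\frac\kappa M\Big)^{1/3}\lesssim\frac1n\Big(\frac Xg\Big)^{2/3}+z+\sqrt{\frac\kappa M}.$$

Insert Lemma 2 into (12), using Jensen's inequality and $\kappa\ge1$.

(b) We may assume $HLXC^\star\le N$. Take $m=1$ and $M\in(N/(2C^\star),N/C^\star]$. Then $d^\pi\le\nu/M$, and (7) gives $u^{*\top}G^{-1}u^*\le\|u^*\|_1/H\le1$. Since $\sigma^2\le400HX/M$, the claim follows from (12). ∎

### D. General State Spaces

*Proof of Theorem 3.* Put $R=\sqrt{K/g}$ and $\delta=R\sqrt{\varepsilon_1}$. Let $\mathsf T$ and $\hat{\mathsf T}$ be the positive finite-rank operators on $L^2(\bar\mu)$ with kernels $\mathsf k$ and $\hat{\mathsf k}$. By polar decomposition, the sets

$$\mathcal W^\circ=\Big\{K^{-1/2}\sum_k\theta_k\rho_k:\|\theta\|\le R\Big\},\qquad \mathcal W=\{\langle\theta,\phi\rangle:\|\theta\|\le R\}$$

are the images of the ball of radius $R$ under $\mathsf T^{1/2}$ and $\hat{\mathsf T}^{1/2}$. Positive operators satisfy $\|\mathsf T^{1/2}-\hat{\mathsf T}^{1/2}\|\le\|\mathsf T-\hat{\mathsf T}\|^{1/2}$ [19, Theorem X.1.1], and $\|\mathsf T-\hat{\mathsf T}\|\le\varepsilon_1$. So every element of either set is within $L^2$-distance $\delta$ of the other set.

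Fix $w\in\mathcal W$ and such a neighbor $w^\circ\in\mathcal W^\circ$. Let $A\in[-1,1]$ be the advantage function of $\pi_w$. Telescoping along an episode gives $H\,\mathbb E_{\bar\mu}[\rho_kA]=J(\pi_{\beta_k})-J(\pi_w)$. Also $H\,\mathbb E_{\bar\mu}[\rho_kr]=J(\pi_{\beta_k})$ and $\mathbb E_{\bar\mu}\rho_k=1$. By linearity,

$$J(\pi_w)\,\mathbb E_{\bar\mu}w^\circ=H\,\mathbb E_{\bar\mu}[w^\circ(r-A)].$$

Replacing $w^\circ$ by $w$ introduces an error of at most $3H\delta$. By the definition of $\pi_w$, we have $\mathbb E_{a\sim\tilde\pi(\cdot|s)}[w_+A]=0$ at every state. Hence $\mathbb E_{\bar\mu}[wA]\le2R\Phi\varepsilon_2+\mathbb E_{\bar\mu}w_-$. Since $0\le J(\pi_w)\le1$, we conclude that

$$J(\pi_w)\ge F(w)-3H\delta-2HR\Phi\varepsilon_2 .$$

The average $w^*$ of $\rho_k$ over the best $g$ clients lies in $\mathcal W^\circ$ and has $F(w^*)=J_g$. As $F$ is $3H$-Lipschitz in $L^2$, we get $\max_{\mathcal W}F\ge J_g-3H\delta$.

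Finally, $\mathcal W$ has Rademacher complexity at most $R\Phi/\sqrt{N'}$. By symmetrization and contraction, the expected uniform error of the empirical objective is $O(HR\Phi/\sqrt{N'})$. Combining the three estimates proves the theorem. ∎

## Appendix B: Lower Bounds

Write $M=gn$. Each bound is proved on average over a random instance, and therefore holds for some fixed instance. Unused layers consist of one state with one action and zero reward.

### A. A Family of Hard Instances

Let $D=\lfloor X/4\rfloor$. The assumption on $X$ ensures that $e^{-D/32}\le1/(200M)$. For $\theta\in\{\pm1\}^D$ and $0<\Delta\le1/4$, define an MDP as follows.

- At $s_1$, the action *stop* gives a reward with mean $1/2$ and nothing afterwards.
- The action *go* gives no reward and leads to a uniform state $i\in[D]$.
- At state $i$, the action $a\in\{\pm1\}$ gives a reward with mean $\frac12+\Delta(a\theta_i-\frac12)$.

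This MDP has $2D+H+1\le X$ pairs. A client of type $(\pm,p)$ goes with probability $p$ and then plays $\pm\theta_i$. A client of type $(0,p)$ goes with probability $p$ and then plays uniformly. An *idle* client always stops. Type $(+,p)$ has return $\frac12+\frac{p\Delta}2$, and an idle client has return $\frac12$.

Each federation below uses at most four types, so its heterogeneity is at most $4H$. Clients that are not mentioned are idle.

Let $\theta$ be uniform. Let $\mathbb P_\theta$ be the law of the data, averaged over any random assignment of types. The reference law $\mathbb Q$ has the same distribution of stop and go decisions, and the same stop rewards. Under $\mathbb Q$, each go episode independently has a uniform state, a uniform action and a reward with mean $(1-\Delta)/2$. In all our constructions, $\mathbb Q$ does not depend on $\theta$.

Given the state and action of a go episode, the likelihood ratio of its reward has $\mathbb Q$-second moment

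$$\varrho=1+\frac{4\Delta^2}{1-\Delta^2}\le1+5\Delta^2\le1.32 .$$

**Lemma 5.** *If $\mathbb E_{\mathbb Q}[(\mathrm d\mathbb P_\theta/\mathrm d\mathbb Q)^2]\le e^{D/16}$ for all $\theta$, then every algorithm has $\mathbb EJ(\hat\pi)\le\frac12+\frac\Delta{400M}$.*

*Proof.* Suppose that $\hat\pi$ goes with probability $\hat p$ and then has mean action $\alpha_i$ at state $i$. Let $E$ be the event $\langle\alpha,\theta\rangle>D/2$. Then

$$J(\hat\pi)=\frac12+\hat p\Delta\Big(\frac{\langle\alpha,\theta\rangle}D-\frac12\Big)\le\frac12+\frac\Delta2\mathbf 1_E .$$

Under $\mathbb Q$, the vector $\alpha$ is independent of $\theta$, so $E$ has probability at most $e^{-D/8}$ by Hoeffding's inequality. By Cauchy–Schwarz, its true probability is at most $e^{-D/32}\le1/(200M)$. ∎

**Lemma 6.** *Let $\theta_1,\dots,\theta_{D'}$ be independent uniform signs. Suppose each $\theta_i$ is observed through $m$ conditionally independent signs with mean $2\Delta\theta_i$, where $\Delta=1/\big(32\sqrt{m\log(4D')}\big)$. Then $\mathbb E\max_i|\mathbb E[\theta_i\mid\text{data}]|\le1/4$.*

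*Proof.* Let $S_i$ be the sum of the observations of $\theta_i$. The posterior mean is $\tanh(S_i\,\mathrm{artanh}\,2\Delta)$, whose absolute value is at most $4\Delta|S_i|$. The sub-Gaussian maximal inequality gives $\mathbb E\max_i|S_i|\le2\Delta m+\sqrt{2m\log(2D')}$. Substituting $\Delta$ proves the claim. ∎

### B. Proof of Theorem 2(a)

It suffices to prove each of the three terms separately.

*The term $X/(gn)$.* Take $\Delta=1/4$ and $g$ clients of type $(+,p)$, with $p=\min\{1,D/(32M)\}$. The second moment in Lemma 5 is

$$(1-p+2p\varrho)^M\le e^{2pM}\le e^{D/16}.$$

The regret is therefore at least $\frac\Delta2\big(p-\frac1{200M}\big)\ge p/16$.

*The term $n^{-1}(X/g)^{2/3}$.* If $g<D$, this term is dominated by the previous one. Otherwise put

$$\Delta=\Big(\frac D{192g}\Big)^{1/3}\le\frac14,\qquad p=\frac\Delta{2n}\ge\frac1{12M}.$$

Each of $g$ clients independently receives a type. With probability $\Delta$ it is a *decoy*, of type $(0,\frac1{2n})$. Otherwise it is *informed*, of type $(+,p)$ or $(-,p)$ with equal probability. The decoys are few, but they go more often, and so they supply most of the pairs of go episodes.

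Suppose that one of these clients has $j$ go episodes, and let $q_j$ be the conditional probability that it is informed. An informed client has all its products $a\theta_i$ equal. So for $j\ge1$, the likelihood ratio of its actions is

$$1-q_j+q_j2^{j-1}\mathbf 1\{\text{all }j\text{ products }a\theta_i\text{ are equal}\}.$$

Including the rewards, its conditional second moment is $\varrho^j\big(1+q_j^2(2^{j-1}-1)\big)$. For $j=0$ it is 1. Comparing the two binomial laws of $j$, and using $(1-\frac1{2n})^n\ge\frac12$, we get

$$q_j\le2\Delta^{j-1},\qquad \Pr[j]\,q_j\le(np)^j=(\Delta/2)^j .$$

Therefore

$$\sum_{j\ge2}\Pr[j]\,\varrho^jq_j^2\,2^{j-1}\le\sum_{j\ge2}\varrho^j\Delta^{2j-1}\le2\Delta^3 .$$

Also,

$$\mathbb E\varrho^j\le(1-\Delta)e^{5\Delta^3/2}+\Delta e^{5\Delta^2/2}\le1+10\Delta^3 .$$

The second moment for the whole federation is thus at most $(1+12\Delta^3)^g\le e^{D/16}$.

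On average, at least $3g/8$ clients have type $(+,p)$. At least $g$ clients are idle, so $\mathbb EJ_g\ge\frac12+\frac{3p\Delta}{16}$. By Lemma 5, the regret is at least

$$\frac\Delta2\Big(\frac{3p}8-\frac1{200M}\Big)\ge\frac{p\Delta}8=\frac{\Delta^2}{16n}\gtrsim\frac1n\Big(\frac Xg\Big)^{2/3}.$$

*The term involving $\kappa$.* Let $D'=\min(\lfloor\kappa/4\rfloor,g)$ and $q=\lfloor g/D'\rfloor$. Use a single decision state. Its actions are *stop* and the pairs $(i,a)\in[D']\times\{\pm1\}$, where $(i,a)$ has mean reward $\frac12+\Delta a\theta_i$. The MDP has $2D'+H\le\kappa$ pairs, so it meets both the size constraint and the heterogeneity constraint.

Assign $q$ clients to each action $(i,a)$, and let the others stop. Each $\theta_i$ is observed through $m=2qn\le2M/D'$ signs, and we choose $\Delta$ as in Lemma 6.

Between $g/2$ and $g$ clients have return $\frac12+\Delta$. Since $K\ge2g$, there are enough idle clients to complete a group of size $g$, so $J_g\ge\frac12+\frac\Delta2$. By Lemma 6, $\mathbb EJ(\hat\pi)\le\frac12+\frac\Delta4$. The regret is at least

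$$\frac\Delta4\gtrsim\sqrt{\frac{\min(\kappa,g)}{M\log X}}.\qquad∎$$

### C. Proof of Theorem 2(b) and (c)

(b) Use the family of Appendix B-A with $g$ clients of type $(+,1)$ and $g$ clients of type $(-,1)$. After shuffling, the products $a\theta_i$ of the $2M$ go episodes form a uniformly random balanced sign vector, independent of the states. For $n=1$, assigning the types by a random permutation gives the labeled data this same law.

Under $\mathbb Q$, the sign vector is balanced with probability at least $1/(2M+1)\ge e^{-D/32}$. So the second moment is at most $e^{D/32}\varrho^{2M}$. This is at most $e^{D/16}$ for $\Delta=\min\{1/4,\sqrt{D/(320M)}\}$. Since $J_g=\frac12+\frac\Delta2$, Lemma 5 gives regret at least $\Delta/4$.

(c) Use a single decision state with two actions, which pay 1 and 0. Index the clients by $(i,a)\in[D']\times\{\pm1\}$, with $D'=\lfloor K/2\rfloor\ge g$. Client $(i,a)$ takes the paying action with probability $\frac12+\Delta a\theta_i$, and any remaining client takes it with probability $\frac12$.

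Choose $\Delta$ as in Lemma 6 with $m=2n$. Then $J_g=\frac12+\Delta$, while any data-dependent mixture of the behavior policies has expected return at most $\frac12+\frac\Delta4$. ∎
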